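# A short proof of the stop condition theorem for subgradient minimization in the dual relaxed (max,+) problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subgradient descent with nonnegative, vanishing, non-summable steps is considered for the dual of the relaxed labeling problem. Schlesinger, Vodolazskiy and Lopatka showed that, for any δ > 0, it reaches a problem whose δ-maximal vertices and edges carry a relaxed labeling. Their proof relies on the convergence theory of the subgradient method and on linear programming duality. A short direct proof is given that uses neither. It consists of one elementary estimate and the fact that a product of simplices has finitely many faces. The same estimate shows that the condition holds at all late iterations. The test for the stop condition is also justified, with a necessary correction to its lower bound.

**Key words:** labeling problem, relaxation, equivalent transformation, subgradient descent, stop condition, averaging

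## 1 Introduction: main concepts and notation

The setting is that of [1]. There are a finite set $T$ of pixels, a finite set $K$ of labels and a set $\mathcal T$ of unordered pairs $tt'$ of neighbouring pixels. The neighbours of $t$ form the set $N(t)$. Each vertex $(t,k)$ has a real quality $q(t,k)$, and each edge $((t,k),(t',k'))$, $tt'\in\mathcal T$, has a real quality $g((t,k),(t',k'))$. All qualities are collected in one vector $\theta=(q,g)$.

Call the vertices of one pixel, or the edges of one neighbouring pair, a *block*. The number of blocks is $M=|T|+|\mathcal T|$. Let $x=(\alpha,\beta)$ be a vector of vertex weights $\alpha$ and edge weights $\beta$. Let $X$ be the set of those $x\ge0$ that sum to 1 in every block. Thus $X$ is a product of simplices. A *face* of $X$ is a nonempty subset obtained by requiring some given weights to be zero.

Define a linear map $\Delta$ by

$$(\Delta x)_{tt'}(k)=\alpha(t,k)-\sum_{k'\in K}\beta((t,k),(t',k')),\qquad t\in T,\ t'\in N(t),\ k\in K. \tag{1}$$

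A *relaxed labeling* is a point $x\in X$ with $\Delta x=0$. Any assignment of labels to pixels gives one. The quality of a relaxed labeling and the optimal quality are

$$G(x)=\langle\theta,x\rangle,\qquad G^*=\max\{G(x): x\in X,\ \Delta x=0\}. \tag{2}$$

All norms are Euclidean, and $L=\max_{x\in X}\|\Delta x\|$.

The central result of [1] says that subgradient descent with steps (7) reaches a certain stop condition. It is Theorem 2 both there and here. The proofs are in the Appendix and use none of the cited results.

## 2 Equivalent transformations and the power

The *power* of a problem is the sum, over all blocks, of the greatest quality in the block:

$$P(\theta)=\max_{x\in X}\langle\theta,x\rangle. \tag{3}$$

Problems that give the same quality to every relaxed labeling are *equivalent*. An array $\varphi=(\varphi_{tt'}(k))$ transforms $\theta$ into the problem $\theta_\varphi$ with qualities

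$$q(t,k)-\sum_{t'\in N(t)}\varphi_{tt'}(k),\qquad g((t,k),(t',k'))+\varphi_{tt'}(k)+\varphi_{t't}(k'). \tag{4}$$

By (1), this means that

$$\langle\theta_\varphi,x\rangle=\langle\theta,x\rangle-\langle\varphi,\Delta x\rangle\quad\text{for all }x, \tag{5}$$

so $\theta_\varphi$ is equivalent to $\theta$. Let $P^*$ be the infimum of the power over all problems equivalent to $\theta$. Since relaxed labelings belong to $X$,

$$G^*\le P^*\le P(\theta). \tag{6}$$

## 3 Subgradient descent

The steps satisfy

$$\gamma_i\ge0,\qquad \gamma_i\to0,\qquad \sum_i\gamma_i=\infty. \tag{7}$$

The algorithm starts from $\theta^0=\theta$, and iteration $i$ has two parts.

1. In every block select one element of greatest quality under $\theta^i$, breaking ties arbitrarily. Let $x^i\in X$ have weight 1 on the selected elements and 0 elsewhere.
2. Obtain $\theta^{i+1}$ from $\theta^i$ by the transformation (4) with $\varphi=\gamma_i\Delta x^i$.

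This is the algorithm of [1, Section 3]. The listing there introduces $\gamma_i$ but omits it from the update, and the factor is restored here. With $P^i=P(\theta^i)$,

$$\langle\theta^i,x^i\rangle=P^i,\qquad \langle\theta^{i+1},x\rangle=\langle\theta^i,x\rangle-\gamma_i\langle\Delta x^i,\Delta x\rangle. \tag{8}$$

## 4 Reaching the stop condition

For $\delta>0$, condition (12) of [1] reads

$$\begin{cases} q(t,k)<\max\limits_{l}q(t,l)-\delta&\Rightarrow\ \alpha(t,k)=0,\\[2pt] g((t,k),(t',k'))<\max\limits_{l,l'}g((t,l),(t',l'))-\delta&\Rightarrow\ \beta((t,k),(t',k'))=0.\end{cases} \tag{9}$$

The points of $X$ that satisfy (9) form a face $X_\delta(\theta)$. The condition is *consistent* for $\theta$ if this face contains a relaxed labeling. Consistency certifies that both the power and that labeling are nearly optimal.

**Theorem 1** ([1, Theorem 1]). *If a relaxed labeling $x$ satisfies (9) for $\theta$, then*

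$$P(\theta)-M\delta\le G(x)\le G^*\le P^*\le P(\theta).$$

*In particular, $P(\theta)\le P^*+M\delta$ and $G(x)\ge G^*-M\delta$.*

The main theorem says that such a certificate appears in finite time.

**Theorem 2** ([1, Theorem 2]). *Let $\theta^i$ be produced by subgradient descent with steps (7). For every $\delta>0$ there are arbitrarily large $m$ such that (9) is consistent for $\theta^m$.*

In [1] this is deduced from two quoted results. The first is that the distance from $\theta^i$ to the set of minimizers of the power tends to zero (see [2] for this theory). The second is that a minimizer exists and carries a relaxed labeling on its maximal vertices and edges, which is strong duality with complementary slackness. These two results contain the work of that proof.

The proof given here looks only at the selections that the algorithm makes shortly after iteration $m$. For a given $m$ put

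$$s_i=\sum_{j=m}^{i-1}\gamma_j,\qquad n=\min\{i>m: s_i\ge1\},\qquad \bar x^m=\frac1{s_n}\sum_{i=m}^{n-1}\gamma_ix^i. \tag{10}$$

The index $n$ exists by (7). The power is bounded below, so there is a late $m$ after which it never falls much below $P^m$. The transformation accumulated from $m$ to $n$ is then small, and this has two consequences. All selections made in that time lie in $X_\delta(\theta^m)$. Also, $\Delta\bar x^m$ is small, because it is the accumulated transformation divided by $s_n$. As there are only finitely many faces, a face on which $\Delta x$ gets small enough contains a zero of $\Delta$.

The ingredients have predecessors. Expanding a squared distance along one step is the classical tool of subgradient theory [2]. Measuring that distance from an earlier iterate instead of a minimizer is the device of Shamir and Zhang [3]. Beretta et al. [4] compare the last iterate with the best one in finite dimension. Both papers bound function values and assume that a minimizer exists. Averaging selections to recover primal solutions is well known ([5], [6], and [7] for labeling problems). Closest in spirit is the local cancellation of subgradients established by Bolte, Pauwels and Ríos-Zertuche [8], who use closed measures and treat bounded trajectories of a much wider class of functions. The contribution here is that one estimate on the window (10) controls both the support and the residual of the average. No minimizer, limit point, separation theorem or bound on the trajectory is needed.

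A second use of the estimate gives a stronger conclusion. Convergence of the power and the absence of a duality gap, both known, come out as consequences.

**Theorem 3.** *Under the assumptions of Theorem 2, $P^i\to G^*=P^*$. For any $\delta,\varepsilon>0$ and all sufficiently large $m$, condition (9) is consistent for $\theta^m$, and*

$$\bar x^m\in X_\delta(\theta^m),\qquad \|\Delta\bar x^m\|^2\le\varepsilon. \tag{11}$$

## 5 Upper and lower bounds of the slack

This section and the next concern the test by which [1] detects the stop condition. They are not needed for Theorems 1–3.

Fix $\theta$ and $\delta$. Let $A$ be the set of nonnegative vertex weights that sum to 1 in each pixel and obey the first line of (9). Let $B$ be the set of nonnegative edge weights that obey the second line. The upper bound and the *slack* are

$$up(\alpha,\beta)=\|\Delta(\alpha,\beta)\|^2,\qquad S=\min_{\alpha\in A,\ \beta\in B}up(\alpha,\beta).$$

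All minima here and below are attained, since $A$ is compact, $B$ is closed, and $up\to\infty$ as $\|\beta\|\to\infty$ in $B$. If (9) is consistent, then $S=0$.

Call $(\alpha,\beta)\in A\times B$ *fitted* if $\beta$ minimizes $up(\alpha,\cdot)$ on $B$. For a fitted pair put $r=\Delta(\alpha,\beta)$ and

$$\begin{aligned} b&=\min_{\alpha'\in A}\langle r,\Delta(\alpha',\beta)\rangle\\ &=\sum_{t\in T}\min_{k\in K_\delta(t)}\sum_{t'\in N(t)}r_{tt'}(k)-\sum_{tt'\in\mathcal T}\sum_{k,k'}\beta((t,k),(t',k'))\,[r_{tt'}(k)+r_{t't}(k')], \end{aligned} \tag{12}$$

where $K_\delta(t)=\{k: q(t,k)\ge\max_l q(t,l)-\delta\}$. The lower bound is

$$low(\alpha,\beta)=\frac{\max(b,0)^2}{up(\alpha,\beta)}, \tag{13}$$

with $low=0$ when $up=0$.

**Theorem 4** (corrected form of [1, Theorems 3 and 4]). *Every fitted pair satisfies $low\le S\le up$. If $up\to S$ along a sequence of fitted pairs, then $low\to S$.*

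Formula (20) of [1] has $b^2$ in place of $\max(b,0)^2$, and with that numerator both assertions fail. Take two neighbouring pixels, two labels, $q=0$ and $\delta=1/2$. Let $g=0$ for equal labels and $g=-1$ otherwise, so that $S=0$. For $0<a\le1/2$ put

$$\alpha(t,\cdot)=(\tfrac12+a,\tfrac12-a),\qquad \alpha(t',\cdot)=(\tfrac12-a,\tfrac12+a).$$

The fitted $\beta$ equals $1/2$ on both permitted edges. Then $up=4a^2$ and $b=-2a$, so $b^2/up=1$ however small $a$ is.

## 6 Testing the stop condition

Given $\varepsilon>0$, the test of [1] starts from any pair in $A\times B$ and repeats the following round.

1. Minimize $up$ over $\alpha\in A$, and then over $\beta\in B$.
2. If $up<\varepsilon$, exit, end the descent and output $(\alpha,\beta)$.
3. Otherwise, if $low>\varepsilon/2$, exit and resume the descent.

**Theorem 5** ([1, Theorem 5]). *For every $\varepsilon>0$ the test exits after finitely many rounds. This holds both with (13) and with the numerator $b^2$.*

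With (13), the test cannot exit at step 3 when $S=0$. Hence, by Theorem 2, a descent with steps (7) that is tested at every iteration ends in finite time. By Theorem 3, testing at any infinite set of iterations is enough.

## 7 Concluding remarks

The proofs allow qualities $-\infty$, which occur in the experiments of [1], provided that some relaxed labeling avoids them. One simply deletes those vertices and edges from their blocks.

Theorem 3 also gives a way to stop without quadratic minimization. Split the iterations into consecutive windows (10), and check (11) at the end of each. The check eventually succeeds, and $\bar x^m$ then satisfies conditions (12) and (13) of [1]. As in [1], these weights satisfy $\Delta x=0$ only approximately. No bound on the number of iterations is claimed.

## References

1. M. Schlesinger, E. Vodolazskiy, N. Lopatka. Stop condition for subgradient minimization in dual relaxed (max,+) problem. In *Energy Minimization Methods in Computer Vision and Pattern Recognition*, Springer, 2011.
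2. N. Shor. *Nondifferentiable Optimization and Polynomial Problems*. Kluwer, 1998.
3. O. Shamir, T. Zhang. Stochastic gradient descent for non-smooth optimization: convergence results and optimal averaging schemes. *ICML*, 2013. arXiv:1212.1824.
4. G. Beretta, T. Cesari, R. Colomboni, A. Paudice. A minimax analysis of the last iterate of the subgradient method in finite dimension. arXiv:2607.15980, 2026.
5. T. Larsson, M. Patriksson, A.-B. Strömberg. Ergodic, primal convergence in dual subgradient schemes for convex programming. *Mathematical Programming*, 86:283–312, 1999.
6. K. Anstreicher, L. Wolsey. Two "well-known" properties of subgradient optimization. *Mathematical Programming*, 120:213–220, 2009.
7. B. Savchynskyy, S. Schmidt. Getting feasible variable estimates from infeasible ones: MRF local polytope study. arXiv:1210.4081, 2012.
8. J. Bolte, E. Pauwels, R. Ríos-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. arXiv:2006.00098, 2020.
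9. M. Frank, P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3:95–110, 1956.

## A Appendix

*Proof (Theorem 1).* In each of the $M$ blocks, $x$ averages qualities that are within $\delta$ of the greatest one. Hence $G(x)\ge P(\theta)-M\delta$. The other inequalities are (2) and (6). ∎

*Proof (Theorem 2).* The faces of $X$ are compact and finite in number. Choose $\varepsilon>0$ with $2L\sqrt\varepsilon\le\delta$ that is smaller than $\min_{x\in F}\|\Delta x\|^2$ for every face $F$ containing no relaxed labeling. It suffices to find arbitrarily large $m$ for which (11) holds.

Since $\gamma_i\to0$ and $P^i\ge G^*$, there are arbitrarily large $m$ such that

$$2(P^m-P^i)+\gamma_iL^2\le\varepsilon \tag{14}$$

for all $i\ge m$. Indeed, take any tail of the sequence on which $\gamma_iL^2\le\varepsilon/2$, and in it an index $m$ whose power is within $\varepsilon/4$ of the infimum over that tail.

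Use the notation (10), and put $u_i=\sum_{j=m}^{i-1}\gamma_j\Delta x^j$. By (8),

$$\langle u_i,\Delta x\rangle=\langle\theta^m,x\rangle-\langle\theta^i,x\rangle. \tag{15}$$

For $x=x^i$ the right side is at most $P^m-P^i$. So (14) gives

$$\|u_{i+1}\|^2-\|u_i\|^2=\gamma_i\big(2\langle u_i,\Delta x^i\rangle+\gamma_i\|\Delta x^i\|^2\big)\le\varepsilon\gamma_i.$$

Summing from $u_m=0$,

$$\|u_i\|^2\le\varepsilon s_i. \tag{16}$$

For $i=n$ this gives $\|\Delta\bar x^m\|^2=\|u_n\|^2/s_n^2\le\varepsilon$.

For $m\le i<n$ it gives $\|u_i\|\le\sqrt\varepsilon$. By (15), the functions $\langle\theta^m,\cdot\rangle$ and $\langle\theta^i,\cdot\rangle$ then differ by at most $L\sqrt\varepsilon\le\delta/2$ on $X$. Hence

$$\langle\theta^m,x^i\rangle\ge P^i-\delta/2\ge P^m-\delta.$$

Thus, under $\theta^m$, the elements selected by $x^i$ fall short of their block maxima by at most $\delta$ in total, and so each falls short by at most $\delta$. Therefore these $x^i$ lie in $X_\delta(\theta^m)$, and so does their average $\bar x^m$. This proves (11). ∎

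*Proof (Theorem 3).* Fix $\delta>0$ and take $\varepsilon$ as in the preceding proof. It can be taken below any prescribed positive value. Consider only indices so large that $\gamma_iL^2\le\min(\varepsilon,\delta)$ from there on. Then $P^{i+1}\le P^i+\delta$ by (8).

Put $c=G^*+(M+1)\delta$. By Theorems 1 and 2, some such index $m$ has $P^m\le c$. For any such $m$ there is $j>m$ with

$$P^j\le c,\qquad P^i\le c+\delta\quad(m\le i<j).$$

To see this, take $n$ from (10) and distinguish two cases.

- Suppose that $P^i\ge P^m$ for all $m\le i<n$. Then (14) holds for these $i$, which is all that the preceding proof used. So (9) is consistent for $\theta^m$, and $P^m\le G^*+M\delta$ by Theorem 1. Take $j=m+1$.
- Otherwise let $j$ be the first index after $m$ with $P^j<P^m$, so that $j<n$. For $m\le i<j$ inequality (14) holds, and hence so does (16). As $s_i<1$, identity (15) gives $P^i\le P^m+\delta/2$.

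Repeating the step from $m$ to $j$ shows that $\limsup P^i\le G^*+(M+2)\delta$. Since $\delta$ is arbitrary, (6) gives $P^i\to G^*=P^*$.

Because $P^i$ converges, every sufficiently large $m$ satisfies (14) for all $i\ge m$. The proof of Theorem 2 gives (11) and consistency for each such $m$. ∎

*Proof (Theorem 4).* Clearly $S\le up$. As $\beta$ minimizes $up(\alpha,\cdot)$ on the convex set $B$, we have $\langle r,\Delta(0,\beta'-\beta)\rangle\ge0$ for all $\beta'\in B$. So for all $(\alpha',\beta')\in A\times B$,

$$b\le\langle r,\Delta(\alpha',\beta)\rangle\le\langle r,\Delta(\alpha',\beta')\rangle\le\|r\|\,\|\Delta(\alpha',\beta')\|.$$

Hence $b\le\sqrt{up\cdot S}$, which gives $low\le S$.

Now let $\alpha'$ attain the minimum in (12), and move $\alpha$ towards it, as in the method of Frank and Wolfe [9]. Two probability vectors are at squared distance at most 2, so $\|\Delta(\alpha'-\alpha,0)\|^2\le4|\mathcal T|$. Also $2b\le up+low$, by the inequality of arithmetic and geometric means. For $0<\lambda\le1$, expanding the square at $\alpha+\lambda(\alpha'-\alpha)$ therefore gives

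$$\begin{aligned}\min_{\alpha''\in A}up(\alpha'',\beta)&\le up-2\lambda(up-b)+4\lambda^2|\mathcal T|\\ &\le up-\lambda(up-low)+4\lambda^2|\mathcal T|.\end{aligned} \tag{17}$$

The left side is at least $S$, so

$$0\le up-low\le(up-S)/\lambda+4\lambda|\mathcal T|.$$

Letting $up\to S$ and then $\lambda\to0$ shows that $low\to S$. ∎

*Proof (Theorem 5).* Suppose that the test never exits. Let $up_j$ and $low_j$ be the bounds for the fitted pair of round $j$. Then $up_j\ge\varepsilon$ and $low_j\le\varepsilon/2$, so (17) gives

$$up_{j+1}\le up_j-\lambda\varepsilon/2+4\lambda^2|\mathcal T|.$$

For a small fixed $\lambda>0$, the nonnegative numbers $up_j$ thus decrease by a fixed positive amount in every round, which is impossible.

Replacing $\max(b,0)^2$ by $b^2$ leaves the pairs unchanged and does not decrease $low$, so that version of the test exits no later. ∎
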